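# A Square-Root Law for Eradicating Mutating Epidemics on Networks with an Unknown Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic SIS (susceptible-infected-susceptible) process on $n$ agents when the network changes over time, the infection rates mutate within a fixed known band, and the sum of the healing rates is limited by a budget. Weighted degrees are at most one, the network does not react to the epidemic, and at most $\kappa$ units of contact weight change per unit time. Suppose that a planner who knows the entire future can eradicate the virus, starting from full infection, with budget $r$. We give a centralized policy, driven by past contact data and current infection states, that does so nearly as quickly with budget $O(\sqrt{n(r+\kappa\ln n)})$, over horizons up to exponential in this budget. We also prove lower bounds. If $r\le n/4$ is at least logarithmic in $n$, $1/\kappa$ and the forecast length, then a budget of order $\sqrt{nr}$ is necessary, even with exact forecasts of the network. Without forecasts, and for $\kappa\le n$, order $\sqrt{n\kappa}/\ln^2 n$ is necessary even when $r=1$.

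## I. Introduction

An authority fighting an epidemic has limited treatment capacity, and it must assign that capacity before it knows how contacts will evolve. A group that is easy to treat today may later become so tightly connected that the infection cannot be removed from it. A planner who knew the future would treat that group first. This paper determines, up to logarithmic factors, how much extra capacity makes up for not knowing the future.

Mean-field SIS models on time-varying networks are analyzed in [1], [2]. Our starting point is the work of Paré, Gracy, Sandberg and Johansson [1]. They prove stability when every frozen network is stable with a uniform margin and the variation is slow. For homogeneous spread over undirected graphs, they also eradicate a mutating virus using contact and infection data, without knowing the infection rate. Their laws may raise every healing rate to its maximum, so the total effort can be proportional to $n$. Related adaptive laws appear in [3]. Resources are optimized for a given temporal network, or a given stochastic model of one, in [4], [5]. Regret bounds for online control of population dynamics are given in [6].

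For the exact stochastic process on a *static* graph, budgets are well understood. Degree-proportional healing is studied in [7]. The work closest to ours is that of Drakopoulos, Ozdaglar and Tsitsiklis on bounded-degree graphs. A budget of the order of the cutwidth plus $\ln n$ gives fast extinction [8]. When the cutwidth is linear in $n$, a small multiple of it does not [9]. Priority policies are studied further in [10], and polynomial-time policies in [11]. Applying these results to each snapshot does not settle the time-varying case: every snapshot may require a budget linear in $n$ while the changing network requires only a constant one (Section V).

We therefore compare directly with the best planner who knows the future, as in competitive analysis with extra resources [12]. To our knowledge, this comparison has not been made before for the budget of the stochastic SIS process.

### Paper Contributions

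Let $r$ be the budget of that planner and $\kappa$ the speed of the network. Under the assumptions of Section II, we prove the following.

i) A budget of order $\sqrt{nr}$ is necessary, even for slow networks and with long forecasts, when $r\le n/4$ exceeds a logarithmic threshold. For $\kappa\le n$, order $\sqrt{n\kappa}/\ln^2n$ is also necessary unless long forecasts are available. See Theorems 1 and 2.

ii) A centralized data-driven policy matches the planner with budget $O(\sqrt{n(r+\kappa\ln n)})$, over horizons up to exponential in this budget. It allows directed networks and heterogeneous infection rates that mutate arbitrarily fast within a fixed band. See Theorem 3, and Corollary 1 for a polynomial-time version on undirected networks.

Where these results all apply, they match up to logarithmic factors. They match up to a constant factor if also $\kappa\le r/\ln n$.

### Paper Outline

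Section II sets up the model and the questions. Section III gives the lower bounds, and Section IV the policy. Section V contains an example, and Section VI lists open problems. The proof of Theorem 2 is in the Appendix.

### Notations

We write $[n]=\{1,\dots,n\}$, and $|M|_1=\sum_{i,j}|m_{ij}|$ for a matrix $M$. A *clique of weight $w$* on a set is the matrix with entry $w$ for each pair of distinct agents of that set, and zero elsewhere. Terms $o(1)$ vanish as $n\to\infty$, uniformly in the other parameters.

## II. Problem Formulation

Let $S(t)\subseteq[n]$ be the set of healthy agents at time $t\geq0$. An infected agent $i$ heals at rate $\delta_i(t)\ge0$. A healthy agent $i$ becomes infected at rate

$$\sum_{j\notin S(t)}\beta_{ij}(t)a_{ij}(t). \tag{1}$$

Here $A(t)=[a_{ij}(t)]$ is the contact network and the $\beta_{ij}(t)$ are the infection rates. Both are deterministic functions of time. The model in [1] is a discretized mean-field approximation of such a process.

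We start from full infection, $S(0)=\emptyset$. The healthy state $S=[n]$ is absorbing, and $\tau$ denotes the time at which it is reached.

**Assumption 1.** Each $A(t)$ is nonnegative, with zero diagonal and with row and column sums at most one. Each $\beta_{ij}$ is measurable with values in $[\theta,1]$, where $\theta\in(0,1]$ is known. ∎

**Assumption 2.** For all $s,t\ge0$, $|A(t)-A(s)|_1\le\kappa|t-s|$. ∎

Assumption 2 limits the total turnover of contacts. It places no limit on the speed of mutation.

**Definition 1.** A *policy* chooses the healing rates from the history of the epidemic, possibly with randomization. It has *budget* $R$ if $\sum_i\delta_i(t)\le R$ at all times. It is *clairvoyant* if it may depend on all of $A(\cdot)$ and $\beta(\cdot)$. It has *forecast* $F$ if, at time $t$, it is given only the restriction of $A$ to $[0,t+F]$. It is *causal* if $F=0$. ∎

Budget $2n$ always suffices, since $\delta_i\equiv2$ makes the expected number of infected agents at most $ne^{-t}$. We are therefore interested in budgets below $n$. Given that some clairvoyant policy with budget $r$ eradicates the virus, we ask:

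(i) How large a budget does a causal policy need in the worst case, and do forecasts help?

(ii) Which data-driven policy succeeds with that budget?

### Preliminaries

For disjoint sets $D,U\subseteq[n]$, define

$$c_t(D\mid U)=\sum_{i\in D}\ \sum_{j\notin U\cup D}a_{ij}(t),\qquad c_t(D)=c_t(D\mid\emptyset).$$

This is the exposure of $D$ when $U$ is kept healthy. For any sets $U,U'$, we have $c_t(U\cup U')\le c_t(U)+c_t(U')$.

We use three standard drift estimates. They may also be applied from a later starting time, conditionally on the past.

**Lemma 1.** Let $Z$ be an adapted integer-valued process that jumps by $+1$ and $-1$ with bounded intensities $u(t)$ and $d(t)$.

i) Let $a<b$ be integers and $\sigma\le\sigma'$ bounded stopping times with $Z(\sigma)\le a$. Suppose that on $[\sigma,\sigma')$ we have $u\le\rho$ whenever $a\le Z<b$, and $d\ge2\rho$ whenever $a<Z<b$. Then $Z$ reaches $b$ during $[\sigma,\sigma']$ with probability at most $2\rho\,2^{a-b}\,\mathbb E[\sigma'-\sigma]$.

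ii) Suppose that before a stopping time $\sigma$ we have $u\le\rho$, $d\ge2\rho$ and $Z\ge Z(0)-n$. Then $\mathbb P(\sigma>9n/\rho)\le e^{-n}$.

iii) Suppose that $Z\ge0$, that $Z(0)\le z$, and that before a stopping time $\sigma$ we have $u\le r$ and $d\ge\mu Z$, with $\mu>0$. Then

$$\mathbb P(\sigma>T,\ Z(T)\ge y)\le2^{-y}\exp\left(ze^{-\mu T}+r/\mu\right).\qquad\blacksquare$$

*Proof:* i) The process $2^{\max\{Z-a,0\}}-1$ has drift at most $\rho$ when $Z=a$, and nonpositive drift at every other value below $b$. Apply optional stopping and use $2^{b-a}-1\ge2^{b-a-1}$.

ii) Since $u/2-d/3\le-\rho/6$, the process $(3/2)^{Z(t)-Z(0)}e^{\rho t/6}$, stopped at $\sigma$, is a supermartingale. Hence the probability is at most $(3/2)^ne^{-3n/2}\le e^{-n}$.

iii) Let $g(t)=e^{-\mu(T-t)}$. Before $\sigma$, the drift of $(1+g(t))^{Z(t)}\exp(-r\int_0^tg)$, divided by its value, is

$$(\mu Z-d)\frac{g}{1+g}+(u-r)g\le0.$$

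Its initial value is at most $\exp(ze^{-\mu T})$. Since $g(T)=1$ and $\int_0^Tg\le1/\mu$, Markov's inequality gives the claim. □

## III. Budget Analysis

This section answers question (i). Both constructions are undirected and have $\beta_{ij}\equiv1$, so the future network is the only unknown. Following Yao's principle [13], we draw the network at random and then fix one outcome.

### A. Slowly varying networks

On a static network with known infection rates, causal and clairvoyant policies are equally powerful. A very small amount of variation destroys this equivalence.

**Theorem 1.** Let $n$ exceed a sufficiently large absolute constant. Let $\kappa>0$, $F\ge0$ and $T=3n+2n/\kappa+F$, and suppose that

$$25\ln T\le r\le n/4,\qquad R\le\sqrt{nr}/300 .$$

For every policy with budget $R$ and forecast $F$, there is a symmetric network satisfying Assumptions 1 and 2, with $\beta_{ij}\equiv1$, on which

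i) some clairvoyant policy with budget $r$ has $\mathbb P(\tau\le T)\ge1-1/n$; and

ii) the given policy has $\mathbb P(\tau>e^{\sqrt{nr}/25})\ge2/3$. ∎

For instance, let $1/\kappa$ and $F$ be polynomial in $n$. Then a logarithmic budget can suffice with full knowledge of the future, while a budget of order $\sqrt{n\ln n}$ fails with the forecast alone.

*Proof:* **The network.** Let $s$ be the largest multiple of $4$ with $s\le\sqrt{nr}/2$, and let $N=\lfloor n/s\rfloor-1$. Since $s\le n/4$, we have $N\ge n/(2s)$. Choose disjoint groups $G_0,\dots,G_N$ of size $s$, and leave any remaining agents isolated.

Let $C_p$ be the clique of weight $1/(2s)$ on $G_p$. Let $W$ join every agent of $G_0$ to every agent of $G_1\cup\dots\cup G_N$, symmetrically, with weight $1/(2Ns)$. The total weight from $G_0$ into any one other group is

$$s/(2N)\le s^2/n\le r/4. \tag{2}$$

Draw $g$ uniformly from $[N]$, and set

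$$A^0=C_0+W,\qquad A^1=A^0+\sum_{p=1}^NC_p,\qquad A^2=C_g .$$

The network equals $A^0$ on $[0,n]$. It then moves linearly to $A^1$, arriving at time $t_1=n+n/\kappa$, and stays there for a time $n+F$. Finally, it moves linearly to $A^2$, arriving at time $T-n$, and stays there forever. Both assumptions hold.

**The clairvoyant policy.** Give the whole budget to an infected agent of $G_g$ if there is one, and otherwise to any infected agent. Let $Z$ count the infected agents of $G_g$. We apply Lemma 1 with $\rho=r/2\ge9$.

By (2) and Lemma 1 ii), $Z$ reaches zero by time $n$, except with probability $e^{-n}$. At all times, its upward intensity is at most $r/4+Z/2$. By Lemma 1 i), it then stays below $r/2$ until time $T$, except with probability $rT2^{-r/2}$.

After time $T-n$, the infection intensity of the whole network is at most $Z/2$. Apply Lemma 1 ii) to the total number of infected agents, stopping at extinction or when $Z\ge r/2$. Altogether,

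$$\mathbb P(\tau>T)\le2e^{-n}+rT2^{-r/2}\le1/n .$$

**The given policy.** Put $\rho=s/128$ and $\Theta=e^{\sqrt{nr}/25}$. For large $n$ we have $\rho\ge\max\{R,9\}$. Also $\Theta\ge T$, because $\sqrt{nr}\ge2r$.

Suppose a group has its clique at full weight and has between $s/2$ and $3s/4$ healthy agents. Infections in it then occur with intensity at least $3s/32\ge2\rho$. Lemma 1 i) therefore gives the following property.

(P) Once at least half of such a group is infected, more than a quarter of it stays infected for as long as the clique remains at full weight, up to time $\Theta$. The exceptional probability is at most $2\rho\Theta2^{-s/4}=o(1)$.

In particular, (P) applies to $G_0$ on $[0,t_1+n]$.

Call $G_p$, $p\ge1$, *lost* from the first time $t\ge t_1$ at which at least half of it is infected. Suppose that at least $N/4$ groups are not lost and that $G_0$ has at least $s/4$ infected agents. Then the total infection intensity is at least

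$$\frac N4\cdot\frac s2\cdot\frac s4\cdot\frac1{2Ns}=2\rho .$$

Apply Lemma 1 ii) to the total number of healthy agents. With probability $1-o(1)$, more than $3N/4$ groups are lost by time $t_1+n$.

The network on $[0,t_1+n+F]$ does not depend on $g$, so the set of groups lost by time $t_1+n$ is independent of $g$. Thus $G_g$ is lost with probability at least $3/4-o(1)$. Its clique remains at full weight forever, and (P) gives $\mathbb P(\tau>\Theta)\ge3/4-o(1)$. Some fixed value of $g$ does at least as well as this average. □

The drift argument behind (P) is of the kind used for static graphs in [9]. The square root arises from a new constraint: the policy must guard about $n/R$ groups, each at a cost of about $r$.

### B. The cost of rapid variation

Turnover of contacts imposes a second cost, which persists when the clairvoyant budget is constant.

**Theorem 2.** Let $n$ exceed a sufficiently large absolute constant, and suppose that

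$$0<\kappa\le n,\qquad 0\le F\le\sqrt{n/\kappa},\qquad R\le\frac{\sqrt{n\kappa}}{10^4\ln^2n}.$$

For every policy with budget $R$ and forecast $F$, there is a symmetric network satisfying Assumptions 1 and 2, with $\beta_{ij}\equiv1$, on which

i) some clairvoyant policy with budget $1$ has $\mathbb P(\tau\le37n\sqrt{n/\kappa})\ge0.99$; and

ii) the given policy has $\mathbb P(\tau>\sqrt{n/\kappa}\,e^{n/(70\ln n)})\ge2/3$. ∎

When $\kappa=n$, contacts change on the same time scale as infections. A causal policy may then need budget of order $n/\ln^2n$ to do what a clairvoyant policy does with budget one.

*Proof:* The construction and its analysis are in the Appendix. □

## IV. Data-Driven Mitigation

We turn to question (ii). The policy maintains a *protected set* with two properties: its exposure is small, and it contains all but a few of the agents that any clairvoyant policy could currently have healthy. Both properties come from one rule, which adds a set whenever that set was recently cheap to guard and contains few new agents.

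Given the budget $R\le n$, define

$$m=\Big\lfloor\frac R8\Big\rfloor,\qquad\lambda=\frac R{16n},\qquad h=\frac{32n}{\theta R},\qquad L=3+\Big\lceil\frac12\ln\frac nR\Big\rceil. \tag{3}$$

*Step $k$* is the interval $[kh,(k+1)h]$. Set $P_0=\emptyset$ and do nothing in step $0$. At each time $kh$, $k\ge1$, proceed as follows.

1) **Initialize.** If $L$ does not divide $k$, set $U_0=P_{k-1}$ and $I_k=[(k-1)h,kh]$. Otherwise *restart*: set $U_0=\emptyset$ and $I_k=[(k-L)h,kh]$.

2) **Grow.** Given $U_\ell$, look for a nonempty set $D\subseteq[n]\setminus U_\ell$ and a *witness time* $t\in I_k$ such that

$$|D\setminus P_{k-1}|\le m,\qquad c_t(D\mid U_\ell)\le\lambda|D|. \tag{4}$$

If there is such a set, choose one by a fixed rule, put $U_{\ell+1}=U_\ell\cup D$, and repeat. Otherwise put $q=\ell$ and $P_k=U_q$.

3) **Heal.** Let $Q_\ell=P_{k-1}\cup U_\ell$ for $0\le\ell\le q$. Throughout step $k$, give rate $R$ to one infected agent of the smallest $Q_\ell$ that contains an infected agent. If $Q_q$ is entirely healthy, do nothing.

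This policy is causal, and it does not use $r$, $\kappa$ or the $\beta_{ij}$. The sets $P_k$ depend only on the network, so they are deterministic.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $72\le R\le n$ and

$$R\ \ge\ 48\sqrt{\frac n\theta\Big(r+\kappa\Big(2+\ln\frac nR\Big)\Big)}. \tag{5}$$

For $T>0$, let $\varepsilon=33n\theta^{-1}(T+1)e^{-R/45}$. If some clairvoyant policy with budget $r$ has $\mathbb P(\tau\le T)>\varepsilon$, then the policy 1)–3) has

$$\mathbb P\Big(\tau\le T+\frac{64n}{\theta R}\Big)\ge1-\varepsilon.\qquad\blacksquare$$

Thus, on horizons for which $\varepsilon$ is small, even a small chance of clairvoyant success implies that the causal policy is almost certain to succeed. By (5), the added delay is at most $n/(36r)$. For comparison, budget $r$ needs expected time at least $n/r$ just to heal each agent once.

The proof uses three lemmas, each under the hypotheses of the theorem. From (3), (5) and $2L+1\le9+\ln(n/R)$, we obtain

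$$m\ge\frac R9,\qquad rh\le\frac m8,\qquad\kappa(2L+1)h\le\frac R{16},\qquad\theta\lambda h=2. \tag{6}$$

The first lemma bounds the exposure of the sets that the policy guards.

**Lemma 2.** For every $t$ in step $k\geq 1$ and every $\ell$, we have $c_t(Q_\ell)\le R/4$. ∎

*Proof:* Let $U$ be either $P_{k-1}$ or $U_\ell$. Trace its construction back to its latest restart, or to $P_0$. This expresses $U$ as a disjoint union of sets $D_1,D_2,\dots$, added in that order starting from $\emptyset$. Their witness times $t_1,t_2,\dots$, as well as $t$, lie in $[(k-2L)h,(k+1)h]$. Let

$$E_p=D_p\times\big([n]\setminus(D_1\cup\dots\cup D_p)\big).$$

These sets of pairs are disjoint, and they cover $U\times([n]\setminus U)$. Hence, by (4),

$$c_t(U)\le\sum_p\lambda|D_p|+\sum_p\sum_{(i,j)\in E_p}|a_{ij}(t)-a_{ij}(t_p)|.$$

The first sum is at most $\lambda n=R/16$. For the second, list $t$ and the witness times in increasing order as $s_0\le s_1\le\cdots$. Each pair $(i,j)$ occurs at most once, so the second sum is at most

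$$\sum_v|A(s_v)-A(s_{v-1})|_1\le\kappa(2L+1)h\le R/16 .$$

Thus $c_t(U)\le R/8$, and $c_t(Q_\ell)\le c_t(P_{k-1})+c_t(U_\ell)\le R/4$. □

The second lemma shows that the policy keeps up with the protected sets. Its proof adapts the excursion analysis of [8].

**Lemma 3.** Suppose that at most $m$ agents of $P_{k-1}$ are infected at time $kh$. Then, except with conditional probability $33n\theta^{-1}e^{-R/45}$, the set $P_k$ is entirely healthy at some time in step $k$, and it has at most $m$ infected agents at the end of that step. ∎

*Proof:* Declare $Q_0=P_{k-1}$ *active* at time $kh$. Whenever the active set $Q_\ell$ is entirely healthy and $\ell<q$, make $Q_{\ell+1}$ active. The *sweep* ends when $Q_q$ is entirely healthy, and $Q_q$ remains active afterwards.

Let $Z$ count the infected agents in the active set. Each set becomes active with $Z\le m$. This holds by hypothesis for $Q_0$, and because $|Q_{\ell+1}\setminus Q_\ell|\le m$ for the others.

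While $Z>0$, recoveries in the active set have intensity $R$. By Lemma 2 and the bound on column sums, infections in it have intensity at most $R/4+Z$. This is at most $R/2$ while $Z\le2m$.

Say that an *overflow* occurs if $Z$ reaches $2m$ during the sweep, or reaches $m$ after it. Stop at the first overflow or at the end of the step. Apply Lemma 1 i) with $\rho=R/2$, taking $(a,b)=(m,2m)$ on each period of the sweep with a fixed active set, and $(a,b)=(0,m)$ after the sweep. These periods have total length at most $h$. Hence an overflow has probability at most $Rh2^{-m}$.

Next, consider the number of infections minus the number of recoveries that have occurred in the active set. Each agent contributes at least $-1$, so this difference is at least $-n$. Since $Rh/2\ge9n$, Lemma 1 ii) shows that the probability of no overflow and an unfinished sweep is at most $e^{-n}$.

Finally, $P_k\subseteq Q_q$ and $Rh2^{-m}+e^{-n}\le33n\theta^{-1}e^{-R/45}$. □

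The third lemma is the key step: no clairvoyant policy gets far ahead of the protected sets.

**Lemma 4.** Let $S^*(t)$ be the healthy set under any clairvoyant policy with budget $r$. For every integer $K\ge1$,

$$\mathbb P\big(|S^*(Kh)\setminus P_{K-1}|>m\big)\le2Ke^{-m/5}.\qquad\blacksquare$$

*Proof:* Define the events

$$\mathcal E_k=\{|S^*(kh)\setminus P_k|\le m/2\},\qquad\mathcal F_k=\{\text{at most }m/2\text{ recoveries occur in step }k\},$$

and let $\mathcal G_k=\bigcap_{j<k}(\mathcal E_j\cap\mathcal F_j)$. The event $\mathcal E_0$ is certain. The number of recoveries in a step is dominated by a Poisson variable with mean $rh$. By (6),

$$\mathbb P(\mathcal F_k^c)\le e^{rh}2^{-m/2}\le e^{-m/5}. \tag{7}$$

On $\mathcal E_j\cap\mathcal F_j$, we have $|S^*(t)\setminus P_j|\le m$ throughout step $j$. Therefore, for $k\ge1$, the event $\mathcal G_k$ implies

$$|S^*(t)\setminus P_{k-1}|\le m\qquad\text{for all }t\in I_k. \tag{8}$$

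At a restart, this uses $P_{k-L}\subseteq\dots\subseteq P_{k-1}$.

Let $\sigma$ be the first time in $I_k$ at which the inequality in (8) fails, with $\sigma=\infty$ if there is none. Put $D(t)=S^*(t)\setminus P_k$ and $Z(t)=|D(t)|$.

For $t\in I_k$ with $t<\sigma$, the set $D(t)$ is disjoint from $P_k$ and satisfies the first condition in (4). The growth procedure stopped at $P_k$, so either $D(t)$ is empty or

$$c_t(D(t)\mid P_k)>\lambda|D(t)|. \tag{9}$$

Every agent outside $P_k\cup D(t)$ is infected in the clairvoyant process. By (1) and (9), $Z$ therefore decreases with intensity at least $\mu Z$, where $\mu=\theta\lambda=2/h$. It increases with intensity at most $r$. Although $P_k$ is computed at the end of $I_k$, it is deterministic, so $Z$ is adapted and Lemma 1 iii) applies on $I_k$.

If $k$ is not a restart, then $P_{k-1}\subseteq P_k$. On $\mathcal E_{k-1}$, the initial value of $Z$ is then at most $z=m/2$, and $ze^{-\mu h}\le0.07m$. At a restart we take $z=n$, and

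$$ze^{-\mu Lh}=ne^{-2L}\le Re^{-6}\le0.07m .$$

In both cases $r/\mu\le m/16$, so

$$\mathbb P(\mathcal G_k\setminus\mathcal E_k)\le2^{-m/2}e^{0.07m+m/16}\le e^{-m/5}. \tag{10}$$

Summing (7) and (10) gives $\mathbb P(\mathcal G_K^c)\le2Ke^{-m/5}$. The claim follows from (8) with $k=K$. □

*Proof of Theorem 3:* Let $K=\lceil T/h\rceil\le T+1$. The clairvoyant policy has $S^*(Kh)=[n]$ with probability greater than $\varepsilon$, and $\varepsilon\ge2Ke^{-m/5}$. Since $P_{K-1}$ is deterministic, Lemma 4 forces $|[n]\setminus P_{K-1}|\le m$.

It follows that $P_K=[n]$. Otherwise $D=[n]\setminus P_K$ would satisfy (4), because $c_t(D\mid P_K)=0$, and the growth procedure would not have stopped.

Now apply Lemma 3 successively in steps $1,\dots,K$, starting from $P_0=\emptyset$. With probability at least $1-\varepsilon$, the set $P_K=[n]$ is entirely healthy at some time no later than $(K+1)h\le T+2h$. □

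The proof uses Assumption 2 only to bound the total variation of $A$ by $R/16$ on windows of length $(2L+1)h$. Networks whose edges switch abruptly are thus covered whenever they meet that bound.

To compare the three theorems, fix $\theta$, let $n$ be large, and suppose that $0<\kappa\le n$ and $25\ln(3n+2n/\kappa)\le r\le n/4$. On the horizons covered by Theorem 3, the worst-case causal budget lies between constant multiples of

$$\sqrt{nr}+\frac{\sqrt{n\kappa}}{\ln^2n}\qquad\text{and}\qquad\sqrt{nr}+\sqrt{n\kappa\ln n}.$$

If no $R\le n$ satisfies (5), the budget $2n$ from Section II supplies the upper bound. When $\kappa\le r/\ln n$, both bounds have order $\sqrt{nr}$.

Repeatedly collecting sparse cuts, as the growth procedure does, is a familiar device in graph partitioning [14]. An exhaustive search for (4) takes exponential time. For undirected networks we can avoid it with tree embeddings, which [11] applies to static curing problems.

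**Corollary 1.** Suppose that every $A(t)$ is symmetric. There are a number $\alpha=O(\ln n)$ and a version of the policy that computes each $P_k$ in polynomial time, for which Theorem 3 holds with $\theta$ replaced by $\theta/(2\alpha)$ in (3), in (5), in $\varepsilon$ and in the delay. ∎

*Proof:* We use Räcke's theorem [15]. For an undirected weighted graph on at most $n$ vertices, it computes in polynomial time a distribution over polynomially many weighted trees whose leaves are the vertices. For every vertex set $D$, the minimum tree cut separating $D$ from the other leaves is at least the graph cut of $D$ in every tree. On average, it is at most $\alpha=O(\ln n)$ times the graph cut.

Divide $I_k$ into $\lceil2\alpha n\rceil$ equal parts. At each grid time $t$, apply the theorem to the graph induced by $A(t)$ on $[n]\setminus U_\ell$, whose cut function is $c_t(\cdot\mid U_\ell)$. On each tree, dynamic programming over the two counts $|D|$ and $|D\setminus P_{k-1}|$ decides whether some nonempty $D$ with $|D\setminus P_{k-1}|\le m$ has tree cut at most $\lambda|D|$. Add such a set if one exists. It satisfies (4), so Lemmas 2 and 3 are unaffected.

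At termination, every nonempty $D$ disjoint from $P_k$ with $|D\setminus P_{k-1}|\le m$ has $c_t(D\mid P_k)>\lambda|D|/\alpha$ at all grid times. By (6), $\kappa|I_k|\le\lambda n$, so $A$ changes by at most $\lambda/(2\alpha)$ between consecutive grid times. Hence $c_t(D\mid P_k)>\lambda|D|/(2\alpha)$ throughout $I_k$. Use this in place of (9), and in the argument that $P_K=[n]$. □

Polynomial running time thus costs a factor $O(\sqrt{\ln n})$ in the budget.

## V. Example

The following network shows that Theorem 3 goes beyond conditions on frozen networks. Let $n$ be a large multiple of $8$, and take $\theta=1$ and $\kappa=1/\ln n$. Split the agents into two halves, and let $C_1$ and $C_2$ be the cliques of weight $2/n$ on them. The network equals $C_1$ until time $18n$. It then moves linearly, at speed $\kappa$, first to $C_1+C_2$ and then to $C_2$.

Every snapshot contains a clique at full weight. When between one half and three quarters of that clique is healthy, its infection intensity is at least $3n/32$. By Lemma 1 i), on any frozen snapshot, every policy with budget $n/22$ needs exponential time to eradicate the virus.

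On the changing network, budget $1$ suffices. Heal the second half while it is isolated, and heal the first half after it becomes isolated. By Lemma 1 ii), this succeeds by time $36n+n\ln n$ with probability at least $1-2e^{-n}$. Theorem 3 then shows that the policy of Section IV succeeds with high probability using budget $68\sqrt n$, with no advance information about the schedule.

## VI. Conclusion

We compared causal and clairvoyant eradication of a stochastic SIS epidemic on exogenous networks of bounded weighted degree, with infection rates in a fixed band. In the stated ranges of parameters and horizons, matching a clairvoyant budget $r$ takes a budget of $\sqrt{n(r+\kappa)}$ up to logarithmic factors. When also $\kappa\le r/\ln n$, the order is exactly $\sqrt{nr}$, and the forecasts allowed in Theorem 1 do not lower it.

Three questions remain open. The first is the exact logarithmic factor in the term involving $\kappa$. The second is whether sufficiently long forecasts remove that term. The third is whether a distributed policy, of the kind sought in [1], can attain the square-root law.

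## References

[1] P. E. Paré, S. Gracy, H. Sandberg, and K. H. Johansson, "Data-driven distributed mitigation strategies and analysis of mutating epidemic processes," arXiv:2008.07317, 2020.

[2] P. E. Paré, C. L. Beck, and A. Nedić, "Epidemic processes over time-varying networks," *IEEE Trans. Control of Network Systems*, 2018.

[3] L. Walsh, M. Ye, B. D. O. Anderson, and Z. Sun, "Decentralised adaptive-gain control for eliminating epidemic spreading on networks," arXiv:2305.16658, 2023.

[4] M. Ogura and V. M. Preciado, "Optimal containment of epidemics in temporal and adaptive networks," arXiv:1612.06832, 2016.

[5] V. L. J. Somers and I. R. Manchester, "Sparse resource allocation for spreading processes on temporal-switching networks," arXiv:2302.02079, 2023.

[6] N. Golowich, E. Hazan, Z. Lu, D. Rohatgi, and Y. J. Sun, "Online control in population dynamics," arXiv:2406.01799, 2024.

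[7] C. Borgs, J. Chayes, A. Ganesh, and A. Saberi, "How to distribute antidote to control epidemics," *Random Structures & Algorithms*, 2010.

[8] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "An efficient curing policy for epidemics on graphs," arXiv:1407.2241, 2014.

[9] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "When is a network epidemic hard to eliminate?" *Mathematics of Operations Research*, 2017.

[10] K. Scaman, A. Kalogeratos, and N. Vayatis, "Suppressing epidemics in networks using priority planning," *IEEE Trans. Network Science and Engineering*, 2016.

[11] Y. Yi, L. Shan, S. Wang, P. E. Paré, and K. H. Johansson, "Dynamic curing and network design in SIS epidemic processes," arXiv:2211.06028, 2022.

[12] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, 1985.

[13] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. FOCS*, 1977.

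[14] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, 1999.

[15] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. STOC*, 2008.

## Appendix

### Proof of Theorem 2

**Rescaling.** Let $w=\sqrt{\kappa/n}\le1$. If $A$ has speed at most $n$, then $wA(wt)$ has speed at most $\kappa$. In the time variable $wt$, the epidemic on $wA(wt)$ becomes the epidemic on $A$, with budgets divided by $w$ and forecasts multiplied by $w$. It therefore suffices to treat

$$\kappa=n,\qquad F\le1,\qquad R\le n/(10^4\ln^2n),$$

with clairvoyant budget $1$.

**The network.** Let $J$ be the largest integer with $(J+1)2^J\le n$, and let $N=2^J$. For large $n$, we have $J+2\le\log_2n$ and $N\ge n/(2\log_2n)$. Hence

$$R\le\rho:=N/(2400J).$$

Choose disjoint layers $V_0,\dots,V_J$ of size $N$, and leave any remaining agents isolated. Partition $V_j$ into blocks of size $2^j$. Arrange the blocks as a complete binary tree with root $V_J$, so that each block of layer $j\ge1$ has two children in layer $j-1$. Each such block *selects* one child, uniformly and independently.

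Let $M_j$ join every agent of each layer-$j$ block to every agent of its selected child, symmetrically, with weight $2^{-j}$. Let $C_0$ and $C_J$ be the cliques of weight $1/N$ on $V_0$ and $V_J$. Each of these matrices has row sums at most one and total weight at most $N\le n$.

The network follows this schedule, with all transitions linear.

1. It equals $C_0$ on $[0,18n]$, falls to zero in one time unit, and stays zero for five units.
2. Rounds $j=1,\dots,J$ follow, each of length $67$. In round $j$, the network is zero for one unit, rises to $M_j$ in one unit, equals $M_j$ for $64$ units, and falls to zero in one unit.
3. It rises to $C_J$ in one unit and stays there forever.

Both assumptions hold.

**The clairvoyant policy.** Following the selected children from the root gives a chain of blocks that ends in a single agent $v\in V_0$. During $[0,18n]$, heal the isolated agents of $V_1\cup\dots\cup V_J$. During the five units without contacts, heal $v$.

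If both operations succeed, the chain stays healthy forever, because from then on its blocks have contacts only with one another. Once the network equals $C_J$, heal the remaining agents, which are all isolated, within another $18n$ units.

By Lemma 1 ii), the total failure probability is at most $2e^{-n}+e^{-5}<0.01$. The total time is $36n+67J+7\le37n$.

**The given policy.** Call a block of layer $j\ge1$ *hot* if at least half of it is infected at the end of round $j$. Call a block of layer $0$ hot if its agent is infected at the start of round $1$. Let $p_j$ be the expected fraction of layer-$j$ blocks that are not hot, where the expectation includes the random selections.

On $[0,18n]$, apply Lemma 1 i) to the number of healthy agents in $V_0$, with levels $\lfloor N/200\rfloor$ and $\lfloor N/100\rfloor$. Strictly between these levels, the infection intensity is at least $N/400\ge2\rho$. So, with probability $1-o(1)$, at most $N/100$ agents of $V_0$ are healthy at time $18n$. The next six units contain at most $6\rho$ recoveries in expectation. Thus

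$$p_0\le0.01+6\rho/N+o(1). \tag{11}$$

Fix $j\ge1$ and write $b=2^j$. A layer-$j$ block can fail to be hot only in the following three ways.

*a) Its selected child is not hot.* The network is zero during the first unit of round $j$, and $F\le1$. The layer-$j$ selections are therefore independent of the history up to the start of that round. The expected fraction of such blocks is $p_{j-1}$.

*b) At least $b/8$ recoveries occur during round $j$ in the union of the block and its selected child.* These $N/b$ unions are disjoint, and the round contains at most $67\rho$ recoveries in expectation. The expected fraction of such blocks is at most $536\rho/N$.

*c) Neither a) nor b) occurs, but the block is not hot.* The child starts the round with at least $b/4$ infected agents, so it has at least $b/8$ throughout the round. While the network equals $M_j$, each healthy agent of the block is then infected at rate at least $1/8$.

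The block ends with more than $b/2$ healthy agents and has fewer than $b/8$ recoveries. Hence at least $3b/8$ of its agents are healthy throughout the round. For a fixed set of at least $3b/8$ agents, the probability that all stay healthy for the $64$ units, while the child keeps at least $b/8$ infected agents, is at most $e^{-3b}$. A union bound over subsets shows that c) has probability at most $2^be^{-3b}\le10^{-b}$.

Combining the three cases gives

$$p_j\le p_{j-1}+536\rho/N+10^{-2^j}.$$

Together with (11), this yields

$$p_J\le0.01+\frac{542}{2400}+0.011+o(1)<\frac14 .$$

So the root $V_J$ is hot with probability at least $3/4$.

During the last transition, at most $N/8$ recoveries occur, except with probability $8\rho/N=o(1)$. A hot root then has at most $5N/8$ healthy agents when the network reaches $C_J$. With between $5N/8$ and $3N/4$ healthy agents, its infection intensity is at least $3N/16\ge2\rho$. By Lemma 1 i), the infection survives for a further time $2^{N/16}$, except with probability $2\rho2^{-N/16}=o(1)$.

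Since $2^{N/16}\ge e^{n/(70\ln n)}$, we conclude that

$$\mathbb P\big(\tau>e^{n/(70\ln n)}\big)\ge3/4-o(1).$$

Fixing selections that do at least as well as this average completes the proof. □
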